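# Reinforcement Learning under Latent Dynamics: Short Proofs of the Modularity Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that sees rich observations of a simple latent process might hope to learn about as quickly as one that sees the latent state. Amortila, Foster, Jiang, Krishnamurthy and Mhammedi [AFJKM24] proved that this fails in general, even if the latent MDP is known, and that it holds when the latent dynamics are *pushforward coverable*.

We give short, elementary proofs of both theorems, each in a stronger form. The lower bound follows by counting guesses, and improves from $\Omega(N/\log N)$ to the tight $\Omega(N)$ for $N$ decoders. The upper bound follows by testing Bellman residuals against candidate transition probabilities, and no longer depends on the number of latent states. We also derive their main algorithmic theorem from a single change of measure. The only result we use without proof, apart from textbook facts, is Hoeffding's lemma.

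## 1 Introduction

In many control problems the observations are complicated but the process behind them is simple. A standard model assumes that each observation determines a latent state through an unknown *decoder*, drawn from a known class $\Phi$ [KAL16, DKJADL19]. A class of latent MDPs is *statistically modular* if hiding its states in this way leaves the sample complexity polynomial in the original complexity and $\log|\Phi|$.

The main negative result of [AFJKM24] is that modularity can fail for a class with a single member. Their main positive result is that pushforward coverability restores it. The proofs in that paper, the simplest we know of, use substantial machinery. The first relies on the lower-bound theory of the Decision-Estimation Coefficient (DEC) [FGH23]. The second combines a random projection, concentration for Rademacher chaos, a covering argument, and an analysis of the GOLF algorithm [JLM21] under misspecification. This raises a question: *can these theorems be proved directly from the definitions?*

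### 1.1 Contributions

We show that they can. Theorem numbers from [AFJKM24] refer to the arXiv version.

**Statistical modularity: Lower bound (Section 3.1).** We prove their Theorem 3.1, which we regard as the main theorem, by observing that each episode tests one guess for the decoder. The proof uses no divergences and no general lower-bound theorem, and it saves a logarithmic factor.

**Statistical modularity: Upper bound (Section 3.2).** We prove their Theorem 3.2 without constructing a Bellman-complete function class. The Bellman residual is exactly linear in the latent transition row, and pushforward coverability gives these rows a summable envelope. Scalar concentration and Jensen's inequality then suffice. This removes a $\log\log|\mathcal S|$ factor, as the authors suspected was possible.

**Algorithmic modularity (Section 4).** We prove their Theorem 4.2, on self-predictive representation learning, with smaller error terms. As in the lower bound, the device is to treat the returned policy as one more episode.

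## 2 Reinforcement Learning with Latent States

We use the setting of [AFJKM24], with lighter notation.

### 2.1 MDP preliminaries

An MDP $M$ has a countable state space, a finite action set $\mathcal A$ and a horizon $H$. Its transition kernels are $P_h^M$, and its rewards $r_h\in[0,1]$ have means $r_h^M(s,a)$. In every MDP considered, $\sum_h r_h\le1$ almost surely under every policy. We write $Q_h^M$ for the optimal action-value function and $J^\star(M)$ for the optimal expected return.

We add a layer $0$ with one state, one action and no reward. Thus $P_0^M$ is the initial distribution and $Q_0^M=J^\star(M)$. Layer $H+1$ is a single terminal state of value zero.

**Online reinforcement learning.** A learner runs $T$ episodes with adaptively chosen policies and returns a policy $\hat\pi$, possibly a mixture. Its *risk* is $J^\star-J(\hat\pi)$, where $J$ is the expected return in the true MDP and $J^\star$ is its maximum. For a class $\mathcal M$, let $\mathsf{comp}(\mathcal M,\varepsilon,\delta)$ be the least $T$ for which some learner has risk at most $\varepsilon$, with probability at least $1-\delta$, in every member.

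### 2.2 Framework: Decodable observations

Let $M$ be a *base MDP* on $\mathcal S$. An *emission process* $\psi$ consists of kernels $\psi_h:\mathcal S\to\Delta(\mathcal X)$. It has *decoder* $\phi=(\phi_h)_h$ if $\phi_h(x)=s$ whenever $\psi_h(x\mid s)>0$. Both act as the identity at layers $0$ and $H+1$.

In the *latent-dynamics MDP* $\langle\!\langle M,\psi\rangle\!\rangle$, the states $s_h$ and the rewards follow $M$, but the learner sees $x_h\sim\psi_h(s_h)$ in place of $s_h$. The function $Q_h^M(\phi_h(x),a)$ solves its Bellman equations, so its optimal return is $J^\star(M)$. The class $\langle\!\langle\mathcal M,\Phi\rangle\!\rangle$ contains all such MDPs with $M\in\mathcal M$ and decoder in $\Phi$. We denote the true objects by $M^\star,\psi^\star,\phi^\star$ and write $z_h=(x_h,a_h)$.

## 3 Statistical Modularity: Direct Lower and Upper Bounds

### 3.1 Lower bound: One guess per episode

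**Theorem 3.1 (Failure of statistical modularity).** *For every $N\ge4$ there are a decoder class with $|\Phi|=N$ and a base class with $|\mathcal M|=1$, $H=\lceil\log_2N\rceil$, $|\mathcal S|=|\mathcal X|=N^2$ and $|\mathcal A|=2$, such that for all $\varepsilon,\delta\in(0,1)$:*

1. $\mathsf{comp}(\mathcal M,\varepsilon,\delta)=0$.
2. $(1-\varepsilon)(1-\delta)N-1\le\mathsf{comp}(\langle\!\langle\mathcal M,\Phi\rangle\!\rangle,\varepsilon,\delta)\le N-1$.

*In particular, at least $5N/16$ episodes are needed when $\varepsilon=\delta=1/4$.*

**Intuition.** The agent must spell out a uniformly random residue modulo $N$, which it sees only after a secret cyclic shift. A shifted uniform residue is still uniform, so the observations reveal nothing. The reward reveals only whether one guess for the shift was right.

The cyclic-shift construction is due to [SWFK24, AFJKM24]. We replace their binary trees by a register, which gives the stated sizes for every $N$, and their DEC calculation by a count. The proof is in Appendix C.

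### 3.2 Upper bound: Testing against transition rows

**Definition 3.1 (Pushforward coverability [XJ21, AFJKM24]).**
$$C_{\mathsf{push}}(M)=\max_{0\le h<H}\ \inf_{\mu\in\Delta(\mathcal S)}\ \sup_{s,a,s'}\frac{P_h^M(s'\mid s,a)}{\mu(s')}.$$

We use one consequence. Define the *envelope* $p_h^M(s')=\sup_{s,a}P_h^M(s'\mid s,a)$. If $C_{\mathsf{push}}(M)\le C$, summing over $s'$ gives
$$\sum_{s'}p_h^M(s')\le C\qquad(0\le h\le H).\tag{1}$$
For $h=H$ this just says $C\ge1$.

**Theorem 3.2 (Modularity under pushforward coverability).** *Let $\mathcal M$ and $\Phi$ be finite, with $C_{\mathsf{push}}(M)\le C$ for all $M\in\mathcal M$. Put $\iota=\log\big(2T(H+1)|\mathcal M|^2|\Phi|^2/\delta\big)$. In every member of $\langle\!\langle\mathcal M,\Phi\rangle\!\rangle$, with probability at least $1-\delta$, Algorithm 1 has risk at most*
$$9HC\sqrt{|\mathcal A|(1+\log T)}\,(\iota/T)^{1/4}.$$
*Consequently,*
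$$\mathsf{comp}(\langle\!\langle\mathcal M,\Phi\rangle\!\rangle,\varepsilon,\delta)=\widetilde O\!\left(\frac{H^4C^4|\mathcal A|^2\log(2|\mathcal M||\Phi|/\delta)}{\varepsilon^4}\right),$$
*and the same bound with $|\Phi|=1$ holds for $\mathsf{comp}(\mathcal M,\varepsilon,\delta)$.*

Here $\widetilde O$ hides only factors polylogarithmic in its argument, so $\mathcal S$ may be infinite. The bound in [AFJKM24] has the same powers of $H$ and $\varepsilon$, but scales with $C^{10}|\mathcal A|^4$ and with $\log\log|\mathcal S|$.

**Technical overview: An exact linear representation.** Let $\Theta=\mathcal M\times\Phi$ and $\theta^\star=(M^\star,\phi^\star)$. For $\theta=(M,\phi)$ and $z=(x,a)$, define
$$f_h^\theta(z)=\min\{1,Q_h^M(\phi_h(x),a)\},\qquad V_h^\theta(x)=\max_a f_h^\theta(x,a),$$
$$r_h^\theta(z)=r_h^M(\phi_h(x),a),\qquad P_h^\theta(\cdot\mid z)=P_h^M(\cdot\mid\phi_h(x),a).$$
Note that $P_h^\theta(\cdot\mid z)$ is a distribution over *latent* states. The temporal-difference error of $\theta$ on an episode is
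$$\Delta_h^\theta=f_h^\theta(z_h)-r_h-V_{h+1}^\theta(x_{h+1})\in[-2,1].$$
Its conditional mean given $z_h=z$ is the *Bellman residual* $e_h^\theta(z)$. For a second hypothesis $\theta'$, define the *test vector*
$$v_h^{\theta,\theta'}(z)=\big(f_h^\theta(z)-r_h^{\theta'}(z),\ P_h^{\theta'}(\cdot\mid z)\big),$$
which the learner can compute.

Let $g_h^\theta(s')=\mathbb E_{x'\sim\psi^\star_{h+1}(s')}V_{h+1}^\theta(x')\in[0,1]$. Conditioning on the next latent state gives
$$e_h^\theta(z)=\big\langle v_h^{\theta,\theta^\star}(z),\,w_h^\theta\big\rangle,\qquad w_h^\theta=(1,-g_h^\theta),\qquad\|w_h^\theta\|_\infty\le1.\tag{2}$$
Hence, under any distribution of $z$,
$$\mathbb E\big[(e_h^\theta)^2\big]=\big\langle\mathbb E[e_h^\theta v_h^{\theta,\theta^\star}],\,w_h^\theta\big\rangle\le\big\|\mathbb E[e_h^\theta v_h^{\theta,\theta^\star}]\big\|_1.$$
The unknown emission process enters the representation (2) only through $w_h^\theta$, which has dropped out. The remaining expectation can be estimated from samples. Since $\theta^\star$ is unknown, we run the test for every $\theta'$.

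> **Algorithm 1: Optimistic elimination with transition tests**
>
> Set $\beta=4C\sqrt{2T\iota}$. For $t=1,\dots,T$:
>
> 1. With $i$ indexing episodes, form $L_h^t(\theta,\theta')=\sum_{i<t}\Delta_h^{\theta,i}\,v_h^{\theta,\theta'}(z_h^i)$.
> 2. Let $\Theta_t=\{\theta:\|L_h^t(\theta,\theta')\|_1\le\beta\text{ for all }\theta'\in\Theta\text{ and }0\le h\le H\}$.
> 3. Choose $\theta_t\in\Theta_t$ maximizing $f_0^\theta$, or any $\theta_t\in\Theta$ if $\Theta_t$ is empty.
> 4. Run one episode of the policy $\pi_t$ that is greedy for $f^{\theta_t}$.
>
> Return the uniform mixture of $\pi_1,\dots,\pi_T$.

The analysis is in Appendix D.

## 4 Algorithmic Modularity

### 4.1 Setup: The observable-to-latent reduction

The O2L reduction of [AFJKM24] takes a learner $\mathsf{Alg}$ for the base class. Let $\mathsf{Risk}_{\mathsf{base}}(K)$ be its worst-case expected risk over $\mathcal M$ after $K\ge1$ episodes.

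In each epoch $t=1,\dots,T$, an oracle proposes $(M_t,\phi_t)\in\mathcal M\times\Phi$. A fresh copy of $\mathsf{Alg}$ plays $K$ episodes, seeing the observations through $\phi_t$, and returns $\hat\pi_t$. The policy $\hat\pi_t\circ\phi_t$ is then played once. The oracle receives one of these $K+1$ episodes, chosen uniformly. The final output is the uniform mixture of the policies $\hat\pi_t\circ\phi_t$.

Write $D_{\mathsf H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The *self-predictive error* $\ell_h^t(x,a)$ is the squared Hellinger distance between two laws:

- the true law of $(r_h,\phi_{t,h+1}(x_{h+1}))$ given $z_h=(x,a)$;
- the law of $(r_h,s_{h+1})$ in $M_t$ given state $\phi_{t,h}(x)$ and action $a$.

**Assumption 4.1 (Optimistic self-predictive oracle [AFJKM24]).** *For some $\gamma>0$ and $\mathsf{Est}(T,\gamma)\ge0$, every adaptive sequence of distributions $\rho_t$ over policies satisfies*
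$$\mathbb E\sum_{t=1}^T\Big[\bar\ell_t+\gamma^{-1}\big(J^\star-J^\star(M_t)\big)\Big]\le\mathsf{Est}(T,\gamma),\qquad\bar\ell_t=\mathbb E_{\pi\sim\rho_t}\mathbb E^\pi\sum_{h=0}^H\ell_h^t(z_h).$$

### 4.2 Risk bound

**Theorem 4.1 (Risk of O2L).** *Under Assumption 4.1, the expected risk of O2L is at most*
$$\mathsf{Risk}_{\mathsf{base}}(K)+\frac{\gamma}{T}\mathsf{Est}(T,\gamma)+\frac{5(K+1)}{4\gamma}.$$

This implies Theorem 4.2 of [AFJKM24], whose second and third terms are larger by factors of order $K$ and $H$. Their proof passes through corruption robustness, a simulation lemma and a Bellman-error decomposition. Ours (Appendix E) compares the $K+1$ episodes of an epoch with $K+1$ episodes in $M_t$ and reads off the return of the last one.

## 5 Discussion

**Statistical modularity.** The proof of Theorem 3.2 uses the envelope (1) twice: to concentrate the tests and to bound the occupancy measures. Ordinary coverability [XFBJK23] is enough for the second use, but our argument for the first needs (1). Thus we do not settle whether ordinary coverability implies modularity, a question raised in [AFJKM24]. We also do not know whether the rate $\varepsilon^{-4}$ is optimal.

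**Algorithmic modularity.** Like GOLF, Algorithm 1 is not computationally efficient in general. Theorem 4.1, like its original, is conditional on an oracle. We have not revisited the construction of that oracle in [AFJKM24], or their reduction under hindsight observability.

## References

- **[AFJKM24]** P. Amortila, D. J. Foster, N. Jiang, A. Krishnamurthy, Z. Mhammedi. Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. NeurIPS 2024. arXiv:2410.17904.
- **[AFJSX24]** P. Amortila, D. J. Foster, N. Jiang, A. Sekhari, T. Xie. Harnessing density ratios for online reinforcement learning. ICLR 2024.
- **[DKJADL19]** S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík, J. Langford. Provably efficient RL with rich observations via latent state decoding. ICML 2019.
- **[FGH23]** D. J. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT 2023.
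- **[FHQR24]** D. J. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122.
- **[FLL19]** Y. Feng, L. Li, Q. Liu. A kernel loss for solving the Bellman equation. NeurIPS 2019.
- **[Hoe63]** W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA 58, 1963.
- **[Jay09]** T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. APPROX-RANDOM 2009.
- **[JKALS17]** N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML 2017.
- **[JLM21]** C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. NeurIPS 2021.
- **[KAL16]** A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS 2016.
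- **[SWFK24]** Y. Song, L. Wu, D. J. Foster, A. Krishnamurthy. Rich-observation reinforcement learning with continuous latent dynamics. ICML 2024.
- **[XFBJK23]** T. Xie, D. J. Foster, Y. Bai, N. Jiang, S. M. Kakade. The role of coverage in online reinforcement learning. ICLR 2023.
- **[XJ20]** T. Xie, N. Jiang. $Q^\star$ approximation schemes for batch reinforcement learning: A theoretical comparison. UAI 2020.
- **[XJ21]** T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML 2021.
- **[ZW22]** A. Zanette, M. J. Wainwright. Bellman residual orthogonalization for offline reinforcement learning. NeurIPS 2022.

## Appendix A Further Discussion of Related Work

**Lower bounds under rich observations.** Hiding a known latent MDP behind a cyclic shift comes from [SWFK24] and is the construction used in [AFJKM24]. Both analyze it with the DEC. Our comparison with a run that receives no reward is the folklore argument for unstructured search.

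**Testing Bellman residuals.** Correlating residuals with test functions is an established technique in offline reinforcement learning [FLL19, XJ20, ZW22]. In particular, [ZW22] note that a class containing the Bellman errors can serve as the test class. Optimistic elimination and the telescoping step in Appendix D go back to [JKALS17]. The closest online method is GLOW [AFJSX24], which tests against density ratios and assumes they are realizable.

Identity (2) is in substance the mismatch-function identity of [AFJKM24], who go on to compress the transition rows by a random projection. Our contribution is to use the uncompressed rows as test functions, measure the result in $\ell_1$, and obtain concentration from the envelope.

**Tools.** Lemma B.2 is the coverability argument of [XFBJK23], arranged to avoid a burn-in phase. Lemma B.3 is, up to its constant, a consequence of the Hellinger chain rule [Jay09; FHQR24, Lemma D.2]. We prove both directly.

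## Appendix B Technical Tools

Theorem 3.1 needs nothing from this appendix. Theorem 3.2 uses the first two lemmas, and Theorem 4.1 uses the third.

Hoeffding's lemma [Hoe63] states that $\mathbb E\exp(\lambda(Y-\mathbb EY))\le\exp(\lambda^2/2)$ for every random variable $Y\in[-1,1]$ and every real $\lambda$.

**Lemma B.1 (Concentration under a summable envelope).** *Let $Y_1,\dots,Y_n$, with $n\le T$, be adapted random vectors with countably many coordinates. Suppose $|Y_i(j)|\le b_j$ for constants with $\sum_jb_j\le B$. For $\iota>0$, with probability at least $1-2\exp(-\iota)$,*
$$\Big\|\sum_{i=1}^n(Y_i-\mathbb E_{i-1}Y_i)\Big\|_1\le B\sqrt{2T\iota}.$$

**Proof.** We may assume that all $b_j>0$ and $\sum_jb_j=B$. Let $Z_j$ be coordinate $j$ of the sum, divided by $b_j$. Applying Hoeffding's lemma conditionally $n$ times gives $\mathbb E\exp(\pm\lambda Z_j)\le\exp(\lambda^2T/2)$. The norm equals $BZ$, where $Z=\sum_j(b_j/B)|Z_j|$ is a convex combination. By Jensen's inequality,
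$$\mathbb E\exp(\lambda Z)\le\sum_j\frac{b_j}{B}\,\mathbb E\exp(\lambda|Z_j|)\le2\exp(\lambda^2T/2).$$
Apply Markov's inequality with $\lambda=\sqrt{2\iota/T}$. ∎

**Lemma B.2 (Coverability potential).** *Let $d_1,\dots,d_T$ be distributions on a countable set, with $d_t\le\nu$ pointwise and $\sum_z\nu(z)\le B$. If functions $e_t$ satisfy $\sum_{i\le t}\mathbb E_{d_i}[e_t^2]\le b$ for every $t$, then*
$$\sum_{t=1}^T\mathbb E_{d_t}[e_t]\le\sqrt{BbT(1+\log T)}.$$

**Proof.** Put $D_t=\sum_{i\le t}d_i$ and read $0/0$ as $0$. At each point $d_t/D_t\le\min\{1,\nu/D_t\}$, so
$$\sum_t\frac{d_t^2}{D_t}\le\sum_t\int_{D_{t-1}}^{D_t}\min\{1,\nu/u\}\,du\le\int_0^{T\nu}\min\{1,\nu/u\}\,du=\nu\,(1+\log T).$$
By Cauchy–Schwarz,
$$\Big(\sum_{t,z}d_te_t\Big)^2\le\sum_{t,z}\frac{d_t^2}{D_t}\cdot\sum_{t,z}D_te_t^2\le B(1+\log T)\cdot Tb.\qquad∎$$

**Lemma B.3 (Change of measure).** *Let $\mathbb P,\mathbb Q$ be laws of $(Y_1,\dots,Y_n)$. Let $\eta_i$ be the squared Hellinger distance between their conditional laws of $Y_i$ given $Y_1,\dots,Y_{i-1}$. Then $\mathrm{TV}(\mathbb P,\mathbb Q)^2\le5\,\mathbb E_{\mathbb P}\sum_i\eta_i$.*

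**Proof.** All expectations are under $\mathbb P$. Let $p_i,q_i$ be densities of the two conditional laws with respect to their sum. Set $U_i=\sqrt{q_i(Y_i)/p_i(Y_i)}$ and $Z_i=U_1\cdots U_i$, with $Z_0=1$. Then $\mathbb E_{i-1}[1-U_i]=\eta_i/2$ and $\mathbb E_{i-1}[(1-U_i)^2]\le\eta_i$.

For $z,u\ge0$ we have
$$(1-zu)_+^2\le(1-z)_+^2+2z(1-z)_+(1-u)+(1-u)^2.$$
For $z\le1$ this follows by squaring $1-zu=(1-z)+z(1-u)$. For $z>1$ it follows from $(1-zu)_+\le(1-u)_+$.

Take $(z,u)=(Z_{i-1},U_i)$, use $0\le2z(1-z)_+\le\frac12$, and sum over $i$. This gives $\mathbb E(1-Z_n)_+^2\le\frac54\mathbb E\sum_i\eta_i$. Finally,
$$\mathrm{TV}(\mathbb P,\mathbb Q)=\mathbb E(1-Z_n^2)_+\le2\,\mathbb E(1-Z_n)_+\le2\sqrt{\mathbb E(1-Z_n)_+^2}.\qquad∎$$

## Appendix C Proofs for Section 3.1: Lower Bound

**Proof of Theorem 3.1.**

**Base MDP.** Let $\mathcal S=\mathcal X=\mathbb Z_N^2$, $\mathcal A=\{0,1\}$ and $H=\lceil\log_2N\rceil$. The initial state is $(u,0)$ with $u$ uniform, and action $a$ takes $(u,k)$ to $(u,2k+a)$. The only reward is $\mathbb 1\{2k+a=u\}$, paid at layer $H$. An episode therefore pays $1$ exactly when
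$$\kappa:=\sum_{h=1}^H2^{H-h}a_h\bmod N$$
equals $u$. Since $2^H\ge N$, playing the binary digits of $u$ earns $1$. Taking $\mathcal M$ to consist of this MDP proves item 1.

**Observations and decoders.** For $\sigma\in\mathbb Z_N$, let the state $(u,k)$ emit $(u+\sigma,k)$, and call the resulting MDP $M_\sigma$. Let $\Phi$ consist of the $N$ inverse maps, so that $\langle\!\langle\mathcal M,\Phi\rangle\!\rangle=\{M_\sigma\}_\sigma$. In every $M_\sigma$, the first observation is $(y,0)$ with $y$ uniform, and action $a$ takes $(y,k)$ to $(y,2k+a)$. Only the reward $\mathbb 1\{y-\kappa=\sigma\}$ depends on $\sigma$. Call $y-\kappa$ the *guess* of the episode.

**Sample complexity.** Fix a learner that uses $T$ episodes, and play its output $\hat\pi$ as episode $T+1$. Run it in every $M_\sigma$ with the same $y_1,\dots,y_{T+1}$ and the same random seed for the learner and its policies. With this same randomness, run it once more with all rewards set to zero, and let $G$ be the set of guesses in that run. Then $|G|\le T+1$.

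If $\sigma\notin G$, induction on the episodes shows that the run in $M_\sigma$ equals the zero-reward run. In particular, its last episode pays nothing. Hence
$$\sum_{\sigma\in\mathbb Z_N}\mathbb E_{M_\sigma}[J(\hat\pi)]\le\mathbb E|G|\le T+1.$$
A learner with risk at most $\varepsilon$, with probability at least $1-\delta$, makes every summand at least $(1-\varepsilon)(1-\delta)$. This proves the lower bound.

Conversely, after seeing $y$ a learner can make any guess it likes. Any $N-1$ distinct guesses determine $\sigma$, and with it an optimal policy. ∎

**Remark C.1.** Take $H=1$ and $\mathcal A=\mathbb Z_N$, drop the register $k$, and set $\kappa=a_1$. The same proof then gives the contextual-bandit lower bound in the appendix of [AFJKM24], again without the logarithm.

## Appendix D Proofs for Section 3.2: Upper Bound

**Proof of Theorem 3.2.** Let $d_h^t$ be the law of $z_h$ under $\pi_t$.

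**Concentration.** Fix $t,h,\theta$ and $\theta'=(M',\phi')$. Replacing each summand of $L_h^t(\theta,\theta')$ by its mean given the earlier episodes yields
$$\bar L_h^t(\theta,\theta')=\sum_{i<t}\mathbb E_{d_h^i}\big[e_h^\theta\,v_h^{\theta,\theta'}\big].$$
Each summand of $L_h^t$ is bounded in absolute value, coordinatewise, by $(2,2p_h^{M'})$. By (1), these bounds sum to at most $2+2C\le4C$. Lemma B.1 and a union bound show that, with probability at least $1-\delta$,
$$\|L_h^t(\theta,\theta')-\bar L_h^t(\theta,\theta')\|_1\le\beta\quad\text{for all }t,h,\theta,\theta'.\tag{3}$$
We work on this event.

**Optimism.** Returns are at most $1$, so the truncation in $f^{\theta^\star}$ is inactive at all reachable states. The Bellman equations then give $e_h^{\theta^\star}=0$ at all reachable pairs. Thus $\bar L_h^t(\theta^\star,\theta')=0$, and (3) shows that $\theta^\star\in\Theta_t$. It follows that $f_0^{\theta_t}\ge f_0^{\theta^\star}=J^\star$.

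Along an episode of the greedy policy $\pi_t$, the sum $\sum_{h=0}^H\Delta_h^{\theta_t}$ telescopes to $f_0^{\theta_t}-\sum_hr_h$. Taking expectations,
$$J^\star-J(\pi_t)\le\sum_{h=0}^H\mathbb E_{d_h^t}\big[e_h^{\theta_t}\big].\tag{4}$$

**Small residuals on past data.** By (2), then (3) together with $\theta_t\in\Theta_t$,
$$\sum_{i<t}\mathbb E_{d_h^i}\big[(e_h^{\theta_t})^2\big]=\big\langle\bar L_h^t(\theta_t,\theta^\star),\,w_h^{\theta_t}\big\rangle\le\big\|\bar L_h^t(\theta_t,\theta^\star)\big\|_1\le2\beta.$$
The term $i=t$ is at most $4\le\beta$, so the sum over $i\le t$ is at most $3\beta$.

**Risk bound.** For $h\ge1$, every policy has $\Pr(s_h=s)\le p_{h-1}^{M^\star}(s)$. Therefore
$$d_h^t(x,a)\le\nu_h(x,a):=\sum_sp_{h-1}^{M^\star}(s)\,\psi_h^\star(x\mid s),$$
and $\nu_h$ has total mass at most $C|\mathcal A|$ by (1). For $h=0$, let $\nu_0$ be the unit point mass. Average (4) over $t$ and apply Lemma B.2 at each layer:
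$$\frac1T\sum_{t=1}^T\big(J^\star-J(\pi_t)\big)\le(H+1)\sqrt{\frac{3\beta C|\mathcal A|(1+\log T)}{T}}\le9HC\sqrt{|\mathcal A|(1+\log T)}\,(\iota/T)^{1/4}.$$
Solving for $T$ gives the sample complexity. The claim for the base class is the special case $\mathcal X=\mathcal S$, $\Phi=\{\mathrm{id}\}$. ∎

**Remark D.1 (Returning a single policy).** Like the algorithm in [AFJKM24], ours returns a mixture. For a deterministic policy, run it to risk $\varepsilon/4$ with failure probability $\delta/3$. At least half of the $\pi_t$ are then $\varepsilon/2$-optimal. Draw $m=\lceil\log_2(3/\delta)\rceil$ of them independently and uniformly, and evaluate each on $\lceil8\varepsilon^{-2}\log(6m/\delta)\rceil$ episodes.

Except with probability $\delta/3$, some draw is $\varepsilon/2$-optimal. Except with probability $\delta/3$, all estimates are accurate to $\varepsilon/4$, by Hoeffding's inequality. The empirical best is therefore $\varepsilon$-optimal with probability at least $1-\delta$.

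## Appendix E Proofs for Section 4: The Reduction

**Proof of Theorem 4.1.** Condition on the history before epoch $t$ and on $(M_t,\phi_t)$. Let $\rho_t$ be the law of the policy played in a uniformly chosen episode of this epoch. The *transcript* of the epoch lists, in order, the latent policies, decoded states, actions and rewards of all $K+1$ episodes. Let $\mathbb P$ be its law. Let $\mathbb Q$ be the law of the transcript when $\mathsf{Alg}$, followed by its output, is run in $M_t$ itself.

Given the transcript so far, the next policy or action has the same law under $\mathbb P$ and $\mathbb Q$. Now consider a step that produces a reward and a next state from the decoded state $\hat s$ and the action $a$.

- Under $\mathbb Q$, its law is the one prescribed by $M_t$ at $(\hat s,a)$.
- Under $\mathbb P$, its law is that of $(r_h,\phi_{t,h+1}(x_{h+1}))$ given $(x_h,a)$, averaged over the conditional law of $x_h$. This conditional law is supported on $\{x:\phi_{t,h}(x)=\hat s\}$.

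By convexity of $D_{\mathsf H}^2$, the squared Hellinger distance between these two laws is at most the conditional mean of $\ell_h^t(z_h)$. Summing over all steps, Lemma B.3 gives
$$\mathrm{TV}(\mathbb P,\mathbb Q)\le\sqrt{5(K+1)\bar\ell_t}\le\gamma\bar\ell_t+\frac{5(K+1)}{4\gamma}.$$

The return of episode $K+1$ is a $[0,1]$-valued function of the transcript. Its mean is $\mathbb E_{\mathbb P}J(\hat\pi_t\circ\phi_t)$ under $\mathbb P$, and at least $J^\star(M_t)-\mathsf{Risk}_{\mathsf{base}}(K)$ under $\mathbb Q$. Hence
$$J^\star-\mathbb E_{\mathbb P}J(\hat\pi_t\circ\phi_t)\le\mathsf{Risk}_{\mathsf{base}}(K)+\gamma\Big[\bar\ell_t+\gamma^{-1}\big(J^\star-J^\star(M_t)\big)\Big]+\frac{5(K+1)}{4\gamma}.$$
Take expectations, average over $t$, and apply Assumption 4.1. ∎
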